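\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\onehalfspacing

\title[Immunity to Strategic Admissions: A Short Proof]{Comparing School Choice Mechanisms by Their Immunity to Strategic Admissions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many English school districts gave up the First-Preference-First mechanism for the Gale-Shapley mechanism, but continued to cap applications at $k$ schools. Bonkoungou and Nesterov showed that this change increases immunity to strategic admissions, provided that $k>1$, there are at least $k$ schools, and some school is a first-preference-first school. I give a shorter proof in their model, which has strict priorities, unrestricted strict preferences and more students than schools. It rests on one observation: under the capped Gale-Shapley mechanism, a student can gain a school by manipulation at some profile exactly when $k$ other schools can be filled simultaneously with students who outrank him. The same approach yields their theorems on longer lists, on the Chinese parallel mechanisms and on equilibrium. The only result used without proof is the existence of the student-optimal stable matching.
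\end{abstract}

\maketitle

\section{Introduction}

Over the past decades, admissions authorities in England, Chicago, Ghana and China have changed their rules, often in response to complaints about gaming. Most of the new rules can still be gamed. In what sense, then, were they an improvement?

\citet{BN2020,BN2021} answered this question by looking at the schools that a student can gain through a profitable misreport. One mechanism is \textbf{more immune to strategic admissions} than another if it never enlarges this set of schools and sometimes shrinks it. Their main theorem concerns the English reform: with lists capped at $k>1$ schools, the Gale-Shapley mechanism $GS^k$ is more immune than the First-Preference-First mechanism $FPF^k$, given at least $k$ schools and at least one first-preference-first school. They also showed that the earlier criterion of \citet{PS2013} does not in general rank these two mechanisms.

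To prove the theorem, one must turn a manipulation of $GS^k$ that gives student $i$ school $s$ into a manipulation of $FPF^k$ that does the same. The original proof carries the whole matching over to a new preference profile. It must then show that $i$ can win a seat at $s$ against the students already there, and this is its hardest step.

That step can be avoided, because the new profile need not have any other applicant to $s$. A student can manipulate $GS^k$ only if his first $k$ choices are filled by students who outrank him. Let each of these students apply to his own school alone, and let all the remaining students except $i$ apply nowhere. Under $FPF^k$, truthfulness still leaves $i$ unmatched, while $s$ stands empty and admits him as soon as he asks.

\subsection*{Illustrative Example}
Let $k=2$, let schools $a$, $b$ and $s$ have one seat each, and let student $i$ rank them in this order. Suppose that at some profile he gains $s$ by manipulating $GS^2$. When he is truthful, $a$ and $b$ must go to two students who outrank him there. Keep these two students, each applying only to the school he holds, and drop the other applicants. Favoring first choices cannot help $i$ against them. So $FPF^2$ gives him nothing when he is truthful, and gives him $s$ when he names only $s$. We never had to ask who held $s$ at the original profile.
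\smallskip

The argument describes the schools that can be gained under $GS^k$ in terms of priorities and capacities alone (Proposition \ref{prop:GS}). One more inequality gives the description for the symmetric Chinese parallel mechanisms (Proposition \ref{prop:Ch}). In this way I obtain all four theorems of \citet{BN2020}.

The theorems are theirs, and so are the use of one-school lists and, up to details, the examples that make Theorems \ref{thm:FPF}, \ref{thm:GS} and \ref{thm:eq} strict. That only unmatched students can manipulate $GS^k$ goes back to \citet{PS2013}. The condition in Proposition \ref{prop:GS} is essentially the negation of the safe sets with which \citet{DV2021} characterize dominant strategies in constrained mechanisms. \citet{NRR2024} obtained the comparisons of Bonkoungou and Nesterov under a stronger criterion, which also fixes the student's own preferences.

Section \ref{sec:model} sets up the model and Section \ref{sec:results} states the results. Section \ref{sec:comparison} compares the proof with the original one, Section \ref{sec:eq} treats equilibrium, and Section \ref{sec:conclusion} concludes. The appendix contains all proofs, beginning with that of the main theorem.

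\section{Model}\label{sec:model}

The model is that of \citet{BS1999} and \citet{AS2003}, with capped lists as in \citet{HK2009}.

The finite sets $I$ of students and $S$ of schools are fixed. As in \citet{BN2020}, $|I|>|S|\geq2$. Each school $s$ has $q_s\geq1$ seats and a strict priority order $\succ_s$ on $I$. Student $j$ \textbf{outranks} $i$ at $s$ if $j\succ_s i$. The pair $(\succ,q)$ is the \textbf{environment}, and it is suppressed in the notation.

Each student $i$ has an arbitrary strict preference $P_i$ over $S\cup\{\emptyset\}$, where $\emptyset$ means being unmatched. Only his \textbf{list} will matter, that is, the possibly empty sequence of schools he prefers to $\emptyset$, best first. Write $P_i^s$ for the list consisting of $s$ alone, and $P_i^k$ for the list $P_i$ with all entries after the $k$th deleted. For a profile $P=(P_i)_{i\in I}$, let $P^k=(P_i^k)_{i\in I}$.

A \textbf{matching} is a map $\mu:I\to S\cup\{\emptyset\}$ that sends at most $q_t$ students, the \textbf{occupants} of $t$, to each school $t$. It \textbf{closes} $t$ to student $i$ if $t$ has $q_t$ occupants and all of them outrank $i$ at $t$. It is \textbf{stable} at $P$ if
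\begin{itemize}
\item each student is unmatched or assigned a school on his list, and
\item it closes to each student every school that he prefers to his assignment.
\end{itemize}
The second condition combines the usual requirements of no waste and no justified envy. A \textbf{mechanism} $\varphi$ selects a matching $\varphi(P)$ for each environment and profile, and $\varphi_i(P)$ is the assignment of $i$.

\subsection{Mechanisms}

\subsubsection*{Gale-Shapley}
At every profile $P$ there is a stable matching that every student weakly prefers to every other stable matching \citep{GS1962}. This student-optimal stable matching is $GS(P)$.

\subsubsection*{First-Preference-First}
A fixed subset of the schools are \textbf{first-preference-first schools}. Such a school orders its applicants by the position they give it on their lists, earlier positions first, and breaks ties by its priority order. The other schools keep their priorities. The matching $FPF(P)$ is the student-optimal stable matching for these adjusted priorities. If the subset is empty, $FPF$ is $GS$. If it is $S$, then $FPF$ is the \textbf{Boston} mechanism $\beta$.

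\subsubsection*{Constrained versions}
For a mechanism $\varphi$ and $k\geq1$, let $\varphi^k(P)=\varphi(P^k)$.

\subsubsection*{Chinese parallel}
For $e\geq1$, the symmetric parallel mechanism $Ch^{(e)}$ of \citet{CK2017} has rounds $r=1,\dots,\lceil|S|/e\rceil$. Round $r$ applies $GS^{re}$ to the students still unmatched and the seats still vacant. Its assignments are final.

\section{Results}\label{sec:results}

\begin{definition}
Student $i$ \textbf{manipulates $\varphi$ into school $s$ at $P$} if, for some report $P_i'$,
\[
s=\varphi_i(P_i',P_{-i})\mathrel{P_i}\varphi_i(P).
\]
In a given environment, $A_i(\varphi)$ is the set of schools into which $i$ manipulates $\varphi$ at some profile.
\end{definition}

In the language of \citet{BN2020}, admission to $s$ is strategy-proof to $i$ via $\varphi$ exactly when $s\notin A_i(\varphi)$.

\begin{definition}\label{def:immune}
Mechanism $\varphi$ is \textbf{more immune to strategic admissions} than $\psi$ if $A_i(\varphi)\subseteq A_i(\psi)$ for every environment and student $i$, and the inclusion is strict for some environment and student.
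\end{definition}

Call a set of schools \textbf{closable} to $i$ if a single matching closes all of them to $i$. This depends only on the environment, and every subset of a closable set is closable.

\begin{proposition}\label{prop:GS}
Let $1\leq k\leq|S|$. Then $s\in A_i(GS^k)$ if and only if some set of $k$ schools other than $s$ is closable to $i$.
\end{proposition}

\subsection{Reforms and immunity to strategic admissions}
The theorems are numbered as in \citet{BN2020}. The first is the main one.

\subsubsection*{In England and Wales}
Most districts changed the mechanism and kept the cap.

\begin{theorem}\label{thm:FPF}
If $1<k\leq|S|$ and some school is a first-preference-first school, then $GS^k$ is more immune to strategic admissions than $FPF^k$.
\end{theorem}

\subsubsection*{In Chicago, Denver and Ghana}
Chicago's move away from the Boston mechanism in 2009 is a case of Theorem \ref{thm:FPF}. Its reform of 2010, like those in Denver and Ghana, raised the cap.

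\begin{theorem}\label{thm:GS}
If $1\leq\ell<k\leq|S|$, then $GS^k$ is more immune to strategic admissions than $FPF^\ell$, for any set of first-preference-first schools. In particular, it is more immune than $GS^\ell$ and than $\beta^\ell$.
\end{theorem}

\subsubsection*{In college admission in China}
The provinces lengthened the rounds. Under a parallel mechanism a truthful student reaches $s$ in a later round, so he can miss it only if there are enough other students to fill it as well. This is the only difference from Proposition \ref{prop:GS}.

\begin{proposition}\label{prop:Ch}
Let $1\leq e\leq|S|$. Then $s\in A_i(Ch^{(e)})$ if and only if some set $T$ of $e$ schools other than $s$ is closable to $i$ and satisfies
\begin{equation}\label{eq:count}
q_s+\sum_{t\in T}q_t<|I|.
\end{equation}
\end{proposition}

\begin{theorem}\label{thm:Ch}
If $1\leq e'<e\leq|S|$, then $Ch^{(e)}$ is more immune to strategic admissions than $Ch^{(e')}$.
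\end{theorem}

\section{Comparison with the Original Proof}\label{sec:comparison}

The comparison below is with the text of \citet{BN2020}.\footnote{I have not compared the argument with the proofs printed in the journal version \citep{BN2021} or in \citet{NRR2024}.}

\subsection{The main theorem}
Both proofs start from the strategy-proofness of $GS$ and conclude that $\mu=GS^k(P)$ closes the manipulator's first $k$ choices to him. The original proof then has every other student list his assignment under $\mu$, including the occupants of the target school $s$. It therefore distinguishes whether $s$ is full. If it is, the proof needs an occupant whom $i$ outranks. To find one, it supposes that there is none, shows that $\mu$ is then stable at a further profile, and applies two outside results: the rural hospital theorem \citep{Roth1986}, and the fact that a school obtained by some report is also obtained by listing it alone \citep{Roth1982}.

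Leaving $s$ empty removes the case distinction, the further stability argument and both of these appeals, and nothing takes their place. What remains is Lemmas \ref{lem:one} and \ref{lem:two}, of one paragraph each. Strategy-proofness is applied once. The original proof cites it; I include its standard proof, which takes one more paragraph, so that the whole argument is on the page.

\subsection{The parallel mechanisms}
The original proof of Theorem \ref{thm:Ch} imports two facts from \citet{CK2017} and builds a different profile in each of two cases. The proof here applies Lemma \ref{lem:one} to the first round and builds one profile. It also supplies an environment in which the inclusion is strict, which the 2020 text does not spell out.

\section{Strategic admissions in equilibrium}\label{sec:eq}

\citet{BN2020} also consider a refinement in which a manipulation counts only if nobody wishes to deviate from the resulting reports.

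\begin{definition}
Let $A_i^*(\varphi)$ be the set of schools into which $i$ manipulates $\varphi$ at some $P$ by a report $P_i'$ such that $(P_i',P_{-i})$ is a Nash equilibrium of the reporting game with true preferences $P$. Mechanism $\varphi$ is \textbf{strongly more immune to strategic admissions} than $\psi$ if Definition \ref{def:immune} holds with $A_i^*$ in place of $A_i$.
\end{definition}

A student who enters an empty school displaces nobody, so the same construction serves for this refinement.

\begin{theorem}\label{thm:eq}
Let $1\leq\ell<k\leq|S|$. Then $GS^k$ is strongly more immune to strategic admissions than $GS^\ell$. If some school is a first-preference-first school, it is also strongly more immune than $FPF^k$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

Under $GS^k$, whether a student can ever gain a school by manipulation does not depend on that school's priorities or capacity. It depends only on whether he can be shut out of $k$ other schools. Lowering the cap or favoring first choices never protects him from this, which explains the inclusions in Theorems \ref{thm:FPF} and \ref{thm:GS}. Like the original argument, this one uses the freedom to choose the other students' lists, so it makes no claim about restricted preference domains.

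Several later papers study neighboring questions. \citet{AP2023} place the First-Preference-First and parallel mechanisms in one family of rules. \citet{Papai2026} asks when an attainable school can be obtained by listing it alone. \citet{ANT2026} compare constrained mechanisms by the schools that a student can reach through blocking.

\section*{Appendix: Proofs}

\noindent\textit{\underline{Theorem \ref{thm:FPF}}: If $1<k\leq|S|$ and some school is a first-preference-first school, then $GS^k$ is more immune to strategic admissions than $FPF^k$.}

\begin{lemma}\label{lem:one}
If $i$ manipulates $GS^k$ into $s$ at $P$, then $s$ appears on his list after the first $k$ schools, and $GS^k(P)$ closes these $k$ schools to him.
\end{lemma}

\begin{proof}
Let $\mu=GS(P^k)$. Since $i$ prefers $s$ to $\mu(i)$, school $s$ is on his list. If it were among the first $k$, he would prefer it to $\mu(i)$ under $P_i^k$ too, and so would manipulate $GS$ at $P^k$. But $GS$ is strategy-proof (Lemma \ref{lem:sp} below). Hence the first $k$ schools are all better than $s$, and thus better than $\mu(i)$. By stability at $P^k$, the matching $\mu$ closes them to him.
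\end{proof}

\begin{lemma}\label{lem:two}
If a set $T$ of $\ell\geq1$ schools is closable to $i$ and $s\notin T$, then $s\in A_i(FPF^\ell)$, for any set of first-preference-first schools.
\end{lemma}

\begin{proof}
Take a matching that closes the schools of $T$ to $i$. Let their occupants each list only their own school, let $i$ list the schools of $T$ and then $s$, and let everyone else list nothing. Whatever $i$ reports, each $t\in T$ has $q_t$ applicants who list it first and outrank him, and who therefore precede him in the adjusted priority too. A seat for $i$ at $t$ would leave one of them out, against stability. So under $FPF^\ell$ the truthful report, which is cut off before $s$, leaves $i$ unmatched. If he reports $P_i^s$, he is the only applicant to $s$ and is admitted.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:FPF}]
Lemmas \ref{lem:one} and \ref{lem:two} give $A_i(GS^k)\subseteq A_i(FPF^k)$.

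For strictness, use the \textbf{common environment}, in which every school has one seat and the priority order $1\succ2\succ3\succ\cdots$. Here a set of schools is closable to student $n$ exactly when it has fewer than $n$ members. As $k>1$, Lemma \ref{lem:one} shows that $A_2(GS^k)$ is empty. Now let $s$ be a first-preference-first school and $t$ another school. Give students $1$, $2$ and $3$ the lists $(t)$, $(t,s)$ and $(s)$, and give the others empty lists. Under $FPF^k$, student $2$ loses $t$ to student $1$ and $s$ to student $3$. By listing $s$ alone he obtains it. Thus $s\in A_2(FPF^k)$.
\end{proof}

For completeness, here is a proof of the classical fact used in Lemma \ref{lem:one}, due to \citet{DF1981} and \citet{Roth1982}. It is a form of the argument of \citet{HM2005}, and it ends with the usual count behind the rural hospital theorem.

\begin{lemma}\label{lem:sp}
No student manipulates $GS$ into any school at any profile.
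\end{lemma}

\begin{proof}
Suppose that $\nu=GS(P_i',P_{-i})$ gives $i$ a school $s$ that he prefers to $GS_i(P)$. Let $\lambda$ be the outcome of $GS$ when the others report $P_{-i}$ and $i$ deletes from $P_i$ all schools after $s$. If $\lambda$ matched $i$, it would be stable at $P$ and better for him than $GS(P)$. So $\lambda(i)=\emptyset$. Both $\lambda$ and $\nu$ are then stable at $(P_i^s,P_{-i})$. The student-optimal stable matching $\rho$ at this profile therefore matches $i$ as well as everyone whom $\lambda$ matches. Hence some school $t$ has more occupants under $\rho$ than under $\lambda$. It has a vacant seat under $\lambda$, yet a student $j$ with $\rho(j)=t\neq\lambda(j)$ prefers it to $\lambda(j)$, by the optimality of $\rho$. This contradicts the stability of $\lambda$.
\end{proof}

This completes the proof of the main theorem. The rest of the appendix derives the other results.

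\begin{proof}[Proof of Proposition \ref{prop:GS}]
Necessity is Lemma \ref{lem:one}. Sufficiency is Lemma \ref{lem:two} with no first-preference-first school.
\end{proof}

\noindent\textit{\underline{Theorem \ref{thm:GS}}: If $1\leq\ell<k\leq|S|$, then $GS^k$ is more immune to strategic admissions than $FPF^\ell$, for any set of first-preference-first schools.}

\begin{proof}[Proof of Theorem \ref{thm:GS}]
For the inclusion, apply Lemma \ref{lem:two} to $\ell$ of the $k$ schools given by Lemma \ref{lem:one}. In the common environment, the sets closable to student $\ell+1$ are those with at most $\ell$ schools. By the two lemmas, $A_{\ell+1}(GS^k)$ is empty and $A_{\ell+1}(FPF^\ell)=S$.
\end{proof}

\noindent\textit{\underline{Proposition \ref{prop:Ch}}: Let $1\leq e\leq|S|$. Then $s\in A_i(Ch^{(e)})$ if and only if some set $T$ of $e$ schools other than $s$ is closable to $i$ and satisfies \eqref{eq:count}.}

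\begin{proof}[Proof of Proposition \ref{prop:Ch}]
\emph{Necessity.} Let $i$ manipulate $Ch^{(e)}$ into $s$ at $P$, and consider the first-round matching after his misreport. Either it assigns him to $s$, or it leaves him unmatched and leaves a vacant seat at $s$, in which case we give him that seat. No full school is altered, so the resulting matching is stable at $(P_i^s,P_{-i}^e)$. By student-optimality, $GS_i^e(P_i^s,P_{-i})=s$. As $GS_i^e(P)$ is either $Ch_i^{(e)}(P)$ or $\emptyset$, student $i$ manipulates $GS^e$ into $s$ at $P$.

By Lemma \ref{lem:one}, the first round at $P$ closes to him a set $T$ of $e$ schools other than $s$. School $s$ is eventually full as well: in the last round in which $i$ takes part at $P$, it is on his truncated list and he prefers it to his outcome. So $Ch^{(e)}(P)$ fills $T\cup\{s\}$ without $i$, which gives \eqref{eq:count}.

\emph{Sufficiency.} Among the matchings that close the schools of $T$ to $i$ and use no other school, choose $\mu$ to minimize the sum of the occupants' positions in their schools' priority orders. If an unmatched student outranked an occupant at the occupant's school, giving him that seat would keep the school closed to $i$ and lower the sum. Thus $\mu$ closes the schools of $T$ to every unmatched student.

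By \eqref{eq:count}, we can pick $q_s$ unmatched students other than $i$. Let $H$ consist of those among them who outrank $i$ at $s$, and $L$ of the rest. Consider the following lists.
\begin{center}
\begin{tabular}{c|c|c|c}
occupant $j$ & $i$ and members of $H$ & members of $L$ & all others\\\hline
$\mu(j)$ & the schools of $T$, then $s$ & $s$ & nothing
\end{tabular}
\end{center}
In the first round, stability keeps $H\cup\{i\}$ out of $T$, as in Lemma \ref{lem:two}. The occupants fill $T$, and the members of $L$ enter $s$. There is a second round because $|S|>e$, and in it the remaining $|H|$ seats of $s$ go to $H$. So $i$ ends unmatched. If he reports $P_i^s$ instead, he outranks all other first-round applicants to $s$ and is admitted.
\end{proof}

\noindent\textit{\underline{Theorem \ref{thm:Ch}}: If $1\leq e'<e\leq|S|$, then $Ch^{(e)}$ is more immune to strategic admissions than $Ch^{(e')}$.}

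\begin{proof}[Proof of Theorem \ref{thm:Ch}]
Closability and \eqref{eq:count} both pass to subsets of $T$, so Proposition \ref{prop:Ch} gives the inclusion. In the common environment, no set of $e$ schools is closable to student $e'+1$. Every set of $e'$ schools is, and \eqref{eq:count} holds because $e'+1\leq|S|<|I|$. So $A_{e'+1}(Ch^{(e)})$ is empty and $A_{e'+1}(Ch^{(e')})=S$.
\end{proof}

\noindent\textit{\underline{Theorem \ref{thm:eq}}: Let $1\leq\ell<k\leq|S|$. Then $GS^k$ is strongly more immune to strategic admissions than $GS^\ell$ and, if some school is a first-preference-first school, than $FPF^k$.}

\begin{proof}[Proof of Theorem \ref{thm:eq}]
The manipulation built in Lemma \ref{lem:two} is a Nash equilibrium. Every student other than $i$ receives his favorite outcome, and $i$ prefers to $s$ only the schools of $T$, which no report gives him. Hence $A_i^*(GS^k)\subseteq A_i(GS^k)\subseteq A_i^*(\psi)$ for $\psi=GS^\ell$ and for $\psi=FPF^k$.

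For strictness, return to the common environment, where $A_{\ell+1}(GS^k)$ and $A_2(GS^k)$ are empty. The same construction gives $A_{\ell+1}^*(GS^\ell)=S$. The manipulation by student $2$ in the proof of Theorem \ref{thm:FPF} is also an equilibrium: he cannot take $t$ from student $1$, student $3$ cannot take $s$ from him, and all the others have their favorite outcomes. So $s\in A_2^*(FPF^k)$.
\end{proof}

\end{document}
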